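# The Exact High-SNR Tradeoff Between Measurements and Gain in Adaptive Amplitude Estimation of Very Sparse Bernoulli–Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many linear measurements adaptive sensing needs to estimate the nonzero amplitudes of a very sparse Bernoulli–Gaussian signal. The cost is the mean $q$th-power error on the support, the total sensing energy is fixed, and the number of stages is unrestricted. The fraction of nonzero components first tends to zero while their expected number grows, and the signal-to-noise parameter $r$ then tends to infinity. In this regime Wei and Hero obtained a gain of order $\sqrt r$ over uniform sensing by observing every component. We show that with $\rho\in(1,3)$ measurements per nonzero component, the best gain is $r^{g+o(1)}$, where
$$g=\min\left\{\frac12,\ \frac{\min\{q,\rho\}}{3-\rho}-\frac q2\right\}.$$
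The upper bound covers all adaptive linear measurements. The matching policy uses a number of stages that does not depend on the dimension, the sparsity or $r$. For mean squared error, any ratio above $9/5$ recovers the guarantee of Wei and Hero with its leading constant, and any ratio below $9/5$ loses a power of $r$. No number of measurements or stages improves that guarantee by more than a constant factor.

**Index Terms:** Adaptive sensing, adaptive estimation, sparse signals, compressive measurements, fundamental limits.

## I. Introduction

A sensor that adapts to its own observations can move its resources toward the few components where a sparse signal is present. Policies of this kind have been developed for search, detection and amplitude estimation [1]–[5]. They consume two resources: sensing energy, and the number of measurements among which that energy is divided.

Wei and Hero [1] quantified the benefit of adaptation when only energy is limited. Their signal has $N$ components, each nonzero with probability $p$, and their cost is the mean $q$th-power error on the support. For $p\to0$ and $Np\to\infty$, they showed that two stages reduce this cost by a factor of at least order $\sqrt r$, where $r$ combines the signal-to-noise ratio (SNR) and the energy budget. They left open the effect of further stages, and asked for performance limits sharper than the oracle bound. Their policy observes all $N$ components, so the number of measurements per nonzero component diverges. Pooling components reduces this number [4], and the question is how far it can be reduced before the gain is lost.

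Existing results on the number of measurements concern other regimes or other costs. For fixed $p$, Wu and Verdú [6] showed that one non-adaptive measurement per nonzero component is the threshold for a mean squared error (MSE) proportional to the noise variance. Malloy and Nowak [7] recover the support of a nonnegative $k$-sparse signal at near-optimal SNR with $2k\log_2(N/k)$ adaptive measurements. For approximate sparse recovery without an energy constraint, $O(k\log\log(N/k))$ adaptive measurements suffice [8], and lower bounds that grow with $N$ are given in [9], [10]. Limits on adaptive estimation of the whole vector or of its support appear in [11]–[13].

The cost in [1] differs from these in that it can be made small without identifying the support. Hashing then removes the dependence on $N$, as it does for point queries [14] and for queries on a set given to the decoder [15]. That observation does not determine the number of measurements required, and we know of no earlier result that does.

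This paper finds the exact exponent of the gain as a function of the number $\rho$ of measurements per nonzero component. The answer has a simple interpretation. Suppose that the nonzero components have been confined to a fraction $r^{-\beta}$ of the coordinates. They can then be measured at SNR $r^{1+\beta}$, so one measurement carries $\frac{1+\beta}{2}\log r$ nats. Each nonzero component accounts for $\beta\log r$ nats of location and $\frac{1+\beta}{2}\log r$ nats of amplitude. This suggests
$$\rho=\frac{1+3\beta}{1+\beta}.$$
Three sources of error remain:

- Components too weak to be detected contribute $r^{-(q+1)/2}$.
- Noise on the other components contributes $r^{-q(1+\beta)/2}$.
- A weak component hidden beside a strong one can be assigned the amplitude of the strong one. This contributes $r^{-(1+3\beta)/2}$.

We prove that this accounting gives the true exponent when $p\to0$ and $Np\to\infty$, followed by $r\to\infty$. Theorem 1 bounds the gain of every adaptive linear policy. Theorem 2 gives a policy that meets the bound with a large but bounded number of stages. Corollary 1 states the resulting tradeoff. In particular, the threshold for retaining the gain of [1] is
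$$\rho_q=\max\left\{\frac{q+3}{q+1},\ \frac{3(q+1)}{q+3}\right\}. \tag{1}$$
This equals $9/5$ for MSE and $2$ for mean absolute error (MAE).

Several ingredients come from earlier work. Our policy uses partial localization to raise the SNR of later measurements, as in [8], and unequal powers with successive cancellation, as in [16]. Its test for hidden components combines Freivalds' random subset test [17] with the alignment of signals on the integers, familiar from compute-and-forward [18]. It falls back on a count sketch [14], and it ends by applying the allocation rule of [1] to a pooled sum. The converse uses maximum-volume column selection [19] and a sign-martingale argument of the kind used for sequential Rademacher complexity [20].

Section II states the model, and Section III describes the policies. Section IV contains the main results, which Section V evaluates for MSE and MAE. Section VI concludes. The longer proofs are in the appendices.

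## II. Problem Formulation

We use the signal model and cost of [1]. The indicators $I_1,\dots,I_N$ are independent Bernoulli variables with mean $p\in(0,1)$. The support is $S=\{i:I_i=1\}$, and $k=Np$ is its expected size. The components of $\mathbf x$ vanish off $S$ and are independent $\mathcal N(\mu,\sigma^2)$ variables on $S$. All parameters are known. We normalize $\sigma=1$ and write $s=\mu^2$.

The observations are
$$y_t=\sum_{i=1}^N A_{ti}x_i+\frac{n_t}{\sqrt r},\qquad t=1,\dots,M, \tag{2}$$
with independent standard Gaussian noise $n_t$. A policy chooses row $t$ of $A$ as a measurable function of $y_1,\dots,y_{t-1}$ and an independent random seed. With probability one it must satisfy
$$\sum_{t,i}A_{ti}^2\le N,\qquad M\le\rho k. \tag{3}$$
A policy that stops early is padded with zero rows, so $M$ can be taken to be deterministic. A policy has $T$ stages if its rows are chosen in $T$ consecutive sets, each depending only on the seed and the observations from earlier sets.

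Observing component $i$ with effort $\lambda$ in [1] corresponds to a row whose only nonzero entry is $A_{ti}=\sqrt\lambda$. The first constraint in (3) is therefore the effort budget of [1], and $r$ has the same meaning as there.

An estimate $\hat{\mathbf x}$ is formed from the seed and the observations. For a fixed $q>0$, its cost is
$$J=\mathbb E\sum_{i\in S}|\hat x_i-x_i|^q. \tag{4}$$
The estimator is not told $S$. Errors off the support are not charged, and our results rely on this feature of (4).

The *sparse limit* means $p\to0$ and $Np\to\infty$ with $r$ fixed. Logarithms are natural. Constants, including those in $O(\cdot)$, may depend on $q$, $s$, $\rho$ and other fixed parameters, but not on $N$, $p$ or $r$. We write $\mathbf a_i$ for column $i$ of $A$ and $A_V$ for the columns indexed by $V$.

## III. Measurement Policies

### A. Component-wise policies

Let $m_q$ be the $q$th absolute moment of a standard Gaussian variable. Observing every component once with unit effort costs $m_qk(1+r)^{-q/2}$. As in [1], the gain of a policy is measured against this benchmark:
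$$G=\frac{m_qk(1+r)^{-q/2}}{J}.$$
Let $G^*(\rho)$ be the supremum of $G$ subject to (3). The benchmark uses $N$ measurements, so $G^*(\rho)$ may be less than one.

By [1, Thm. 3], the gain of the optimal two-stage component-wise policy in the sparse limit is at least
$$(1-o(1))\,C_3(q)\,e^{s/2}\sqrt r,\qquad C_3(q)=\frac{q^{q/2}(1-\gamma)^{(q+2)/4}}{(q+1)^{(q+1)/2}},\qquad \gamma=\frac{2}{q+2}, \tag{5}$$
as $r\to\infty$. We use (5) only for comparison.

### B. A multistage pooling policy

Fix $\beta>0$ and $\rho>(1+3\beta)/(1+\beta)$. Choose $u$ with $2\beta/(1+\beta)<u<\rho-1$. Then choose an integer $L\ge1+\beta$ so large that
$$\Big(1+\frac1L\Big)\frac{2\beta}{1+\beta}<\Big(1-\frac1L\Big)\Big(u-\frac2L\Big),\qquad 1+\frac1L+u\Big(1+\frac1{L^2}\Big)^L<\rho. \tag{6}$$
For large $r$, put
$$R=\lceil\log^2r\rceil,\qquad \kappa=R^2,\qquad \kappa'=\lceil(1+1/L)\kappa\rceil,\qquad \ell=\lceil u\kappa\rceil,$$
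$$Q=\lceil r^{\beta/L}\rceil,\qquad \Delta=r^{(1+\beta)(L-1)/(2L^3)},\qquad \zeta=r^{-(1+\beta)/2},\qquad \delta=\kappa^2r^{-1/2}.$$

Assume $p\le Q^{-L}$, and arrange the coordinates as follows.

- A *leaf*, or cell of depth $L$, consists of $\lfloor Q^{-L}/p\rfloor$ coordinates.
- A cell of depth $j-1$ consists of $Q$ cells of depth $j$, its children.
- A *group* consists of $\kappa$ cells of depth $0$.
- A *block* consists of $L^{3L}$ groups, indexed by $\mathbf g\in\{1,\dots,L^3\}^L$.

The expected number of nonzero components in a group is at most $\kappa$, and tends to $\kappa$ as $p\to0$. For a cell $c$, write $X_c=\sum_{i\in c}x_i$. Coordinates left over after the last full block are estimated by zero. The blocks are processed independently and in parallel, in four phases.

**Phase 1: Localization.** Each group produces lists $\mathcal L_0,\dots,\mathcal L_L$. The list $\mathcal L_0$ contains all its cells of depth $0$. For $j\ge1$, the list $\mathcal L_j$ will contain $\kappa'$ cells of depth $j$.

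Once $\mathcal L_{j-1}$ is known, let $\mathbf X$ be the vector of sums $X_c$ over the children of its cells. Draw a fresh standard Gaussian matrix $\Phi$ with $L\ell$ rows. We call $\Phi\mathbf X$ the $j$th *probe* of the group, and split it into $L$ parts of $\ell$ entries each. Part $h$ is assigned the coefficient
$$\alpha_{j,h}=r^{-1/2}\Delta^{jL-h+1},\qquad 1\le j,h\le L.$$

Probes of different groups share measurements. The policy visits the indices $\mathbf t\in\{1-L,\dots,L^3\}^L$ in lexicographic order, and does the following at $\mathbf t$.

1. For $j=1,\dots,L$, decode the $j$th probe of every group whose first $j$ indices agree with those of $\mathbf t$, unless it has already been decoded.
2. Take a *batch* of $\ell$ measurements. This is the sum, over all $(j,h)$ for which $\mathbf t+h\mathbf e_j$ is a group, of $\alpha_{j,h}$ times part $h$ of the $j$th probe of that group.
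3. If $\mathbf t$ is a group, measure $X_c$ with coefficient $r^{\beta/2}/\kappa$ for each leaf $c$ in its list $\mathcal L_L$. Dividing by the coefficient gives an estimate $\hat X_c$. Set $\hat X_c=0$ for its other leaves. The group is now *finished*.

To decode a probe, take each batch that contains one of its parts. Subtract the terms with larger coefficients, computed from the leaf estimates of their groups, and divide by the coefficient of that part. Stack the $L$ results. The list $\mathcal L_j$ is a set of $\kappa'$ children whose columns of $\Phi$ span a subspace closest to the stacked vector.

This schedule is causal. In step 2, the group $\mathbf t+h\mathbf e_j$ agrees with $\mathbf t$ in its first $j-1$ indices, so its list $\mathcal L_{j-1}$ is available. In step 1, the $j$th probe of $\mathbf g$ lies in the batches $\mathbf g-h\mathbf e_j$. The larger terms in these batches belong to groups $\mathbf g-h\mathbf e_j+h'\mathbf e_{j'}$ with $j'>j$, or with $j'=j$ and $h'<h$. All these batches and groups precede $\mathbf g$ lexicographically within the first $j$ indices. Hence the batches have been measured and the groups are finished.

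**Phase 2: Verification.** Call a leaf *declared* if $|\hat X_c|\ge\kappa^{-3}/2$. Let $U$ be the set of coordinates of the block outside the declared leaves. Measure
$$\sum_{i\in U}\omega_ix_i\qquad\text{and}\qquad\sum_{c\ \mathrm{declared}}\ \sum_{i\in c}\frac{\omega_ix_i}{\hat X_c} \tag{7}$$
with coefficients $1/\kappa$ and $r^{\beta/2}\kappa^{-4}$ respectively, and divide by these coefficients. Do this $R$ times, with fresh independent fair bits $\omega_i\in\{0,1\}$ each time.

Accept the block if every reading of the first sum lies in $[-\delta,\delta]$ and every reading of the second lies within $\kappa^7\zeta$ of an integer. On acceptance, set $\hat x_i=\hat X_c$ for every $i$ in a declared leaf $c$.

If each declared leaf holds one nonzero component, the second sum is nearly an integer wherever in their leaves these components lie. A leaf with several nonzero components usually destroys this property. Thus $R=o(\kappa)$ measurements check all the leaves without locating anything inside them.

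**Phase 3: Fallback.** This phase is run only on rejected blocks. A *sketch* of a set $V$ with coefficient $\alpha$ assigns the coordinates of $V$ independently and uniformly to $\kappa^2$ bins, and measures each bin sum with coefficient $\alpha$. This is repeated independently $R$ times. The sketch estimates $x_i$ by a median of the $R$ rescaled readings of the bins containing $i$.

Sketch the whole block with coefficient $1/\kappa$. Redefine $U$ as the set of coordinates whose estimates have magnitude at most $\delta$. Estimate the other coordinates by a second sketch, restricted to them, with coefficient $r^{\beta/2}/\kappa$.

**Phase 4: Weak components.** Put $\lambda_1=(1-1/\log r)/(q+1)$. Measure $\sum_{i\in U}x_i$ with coefficient $\sqrt{\lambda_1}$, and let $Y$ be the observation multiplied by $\sqrt r$. Measure the same sum again with coefficient $\sqrt{\lambda_2}$, where
$$\lambda_2=q\lambda_1\sqrt{1-\gamma}\,\min\{e^{\gamma Y^2/2},\,r^{1/4}\}. \tag{8}$$
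For every $i\in U$, let $\hat x_i$ be the second observation divided by $\sqrt{\lambda_2}$.

Finally, clip all estimates to $[-\kappa,\kappa]$. If any stage would violate (3), the policy stops and returns $\hat{\mathbf x}=0$. There are at most $(L^3+L)^L+5$ stages.

## IV. Performance Limits and Guarantees

### A. Estimation gain: upper bounds for all policies

**Theorem 1.** *The following bounds hold for every $N$ and every policy satisfying (3), with any number of stages.*

*(a) For all $\rho$, $p$ and $r$,*
$$G\le e^{s/2}(1-p)^{-(q+1)/2}\sqrt{1+r}.$$

*(b) Let $1<\rho<3$ and $\epsilon>0$. There is $r_0=r_0(q,s,\rho,\epsilon)$ such that, if $r\ge r_0$ and $p\le r^{-\rho/(3-\rho)-\epsilon}$, then*
$$G\le r^{\frac{\min\{q,\rho\}}{3-\rho}-\frac q2+\epsilon}.$$

*(c) If $\rho<1$, then $G\le(1-\rho)^{-\max\{1,q/2\}}(1+r)^{-q/2}$ for all $p$ and $r$.*

The proof uses the posterior variances that would result if the support were revealed at the end. For a set $V$ of coordinates, define
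$$\Psi(V)=\det(\mathrm{Id}+rA_V^\top A_V),$$
$$v_i(V)=\frac{\Psi(V\setminus\{i\})}{\Psi(V\cup\{i\})}=\frac{1}{1+\mathbf a_i^\top\big(r^{-1}\mathrm{Id}+A_{V\setminus\{i\}}A_{V\setminus\{i\}}^\top\big)^{-1}\mathbf a_i}.$$
The last expression shows that $v_i(V)$ is non-decreasing in $V$, and that
$$(1+r\|\mathbf a_i\|^2)^{-1}\le v_i(V)\le1. \tag{9}$$
Write $v_i=v_i(S)$, which is defined whether or not $i\in S$. The following lemma is proved in Appendix A.

**Lemma 1.** *Every policy satisfies*
$$J\ge m_q\,\mathbb E\sum_{i\in S}v_i^{q/2}\ge m_qe^{-s/2}p\sum_{i=1}^N\mathbb E\big[v_i^{(q+1)/2}\mid I_i=0\big]. \tag{10}$$
*For each $\eta\in(0,1)$ there is $c=c(q,s,\eta)>0$ such that*
$$J\ge c\,p\,\mathbb E\sum_{i\notin S}\sqrt{v_i}\;\mathbf 1\{|\hat x_i|\ge\eta\}. \tag{11}$$

The main step is the next inequality, proved in Appendix B. It makes rigorous the count of $(1+3\beta)/(1+\beta)$ measurements per component.

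**Proposition 1.** *Fix $\beta>0$ and put $b=(1+3\beta)/2$. Let $r$ be sufficiently large, $p\le r^{-b}$ and $M\le3k$. Let $\mathcal D$ be a set of coordinates, determined by the seed and the observations, such that*
$$\mathbb E\sum_{i\in\mathcal D\setminus S}\sqrt{v_i}\le Nr^{-b}. \tag{12}$$
*Let $S^+$ be the set of $i\in S$ for which $i\in\mathcal D$ or $v_i<1/(1+r^{1+\beta})$. Then*
$$(1+3\beta)\,\mathbb E|S^+|\le(1+\beta)M+O\Big(k\,\frac{\log\log r}{\log r}\Big).$$

*Proof of Theorem 1.* (a) The energy constraint gives
$$\frac1N\sum_i\mathbb E\big[\|\mathbf a_i\|^2\mid I_i=0\big]\le\frac1{1-p}.$$
By (9), (10) and Jensen's inequality,
$$J\ge m_qe^{-s/2}k\Big(1+\frac r{1-p}\Big)^{-(q+1)/2},$$
which implies the claim.

(b) Choose $\beta>(\rho-1)/(3-\rho)$ close enough to this value that
$$\frac{q(1+\beta)}2<\frac q{3-\rho}+\epsilon,\qquad b=\frac{1+3\beta}2<\frac\rho{3-\rho}+\epsilon. \tag{13}$$
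Then $p\le r^{-b}$ and $\rho(1+\beta)<1+3\beta$. By Proposition 1, there is $\eta\in(0,1)$ such that, for large $r$,
$$\mathbb E|S\setminus S^+|\ge3\eta k \tag{14}$$
whenever $\mathcal D$ satisfies (12).

First take $\mathcal D=\emptyset$. Then (10) and (14) give $J\ge3\eta\,m_qk(1+r^{1+\beta})^{-q/2}$.

Next take $\mathcal D=\{i:|\hat x_i|\ge\eta\}$. If (12) fails, then (11) gives $J\ge ckr^{-b}$. If (12) holds, then by (14) the expected number of $i\in S$ with $|\hat x_i|<\eta$ is at least $3\eta k$. The expected number of $i\in S$ with $|x_i|\le2\eta$ is at most $2\eta k$. Hence $J\ge\eta^{q+1}k$ in this case.

It follows that $J\ge c'k\max\{r^{-q(1+\beta)/2},r^{-b}\}$ for a constant $c'>0$. The strict inequalities (13) absorb the constant when $r$ is large.

(c) Since $A_S$ has rank at most $M$,
$$\sum_{i\in S}v_i=\operatorname{tr}(\mathrm{Id}+rA_S^\top A_S)^{-1}\ge|S|-M.$$
Take expectations and apply (10). Use $v_i^{q/2}\ge v_i$ if $q\le2$, and Jensen's inequality if $q>2$. ∎

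Part (a) shows that, in the sparse limit, neither further stages nor general linear measurements can improve the leading term of (5) by more than the factor $1/C_3(q)$. The oracle bound in [1] is infinite in this limit.

### B. Estimation gain: guarantee for the pooling policy

The following theorem is proved in Appendix C.

**Theorem 2.** *Let $\beta>0$ and $\rho>(1+3\beta)/(1+\beta)$. The policy of Section III-B satisfies (3), and its number of stages is bounded in terms of $\rho$ and $\beta$ alone. There is a constant $C$ such that, as $r\to\infty$,*
$$\limsup_{\substack{Np\to\infty\\p\to0}}\frac J{m_qk}\le\frac{(1+o(1))\,e^{-s/2}}{C_3(q)}\,r^{-(q+1)/2}+(\log r)^C\Big(r^{-q(1+\beta)/2}+r^{-(1+3\beta)/2}\Big). \tag{15}$$

The three terms are the three sources of error listed in Section I. The last one depends on the integer test in (7). Without that test, a component would share its leaf with another one with probability of order $r^{-\beta}$, and its error would then typically be of order one. The test reduces the probability of an unnoticed collision by a further factor $r^{-(1+\beta)/2}$, up to logarithms. Theorem 1(b) shows that no policy with the same number of measurements achieves a better exponent once $\beta$ is optimized.

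### C. The exact tradeoff

Define
$$g(\rho)=\begin{cases}-q/2, & 0<\rho<1,\\[2pt] \min\Big\{\dfrac12,\ \dfrac{\min\{q,\rho\}}{3-\rho}-\dfrac q2\Big\}, & 1<\rho<3,\\[6pt] 1/2, & \rho\ge3.\end{cases}$$

**Corollary 1.** *Fix $q>0$, $s\ge0$ and $\rho>0$ with $\rho\ne1$. Let $\underline G(r)$ and $\overline G(r)$ be the lower and upper limits of $G^*(\rho)$ in the sparse limit, with the number of stages unrestricted. Then*
$$\lim_{r\to\infty}\frac{\log\underline G(r)}{\log r}=\lim_{r\to\infty}\frac{\log\overline G(r)}{\log r}=g(\rho).$$
*Let $\rho_q$ be given by (1). If $\rho<\rho_q$, then $g(\rho)<1/2$. If $\rho>\rho_q$, then*
$$(1-o(1))\,C_3(q)\,e^{s/2}\sqrt r\le\underline G(r)\le\overline G(r)\le e^{s/2}\sqrt{1+r}.$$

*Proof.* The upper bounds are Theorem 1. For $\rho<1$, the estimate $\hat x_i=\mu$ has gain $(1+r)^{-q/2}$. For $1<\rho<3$, apply Theorem 2 and let $\beta$ increase to $(\rho-1)/(3-\rho)$. For $\rho\ge3$, Theorem 2 applies with every $\beta>0$.

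The increasing function $(1+3\beta)/(1+\beta)$ equals $\rho_q$ at $\beta=\max\{1/q,q/3\}$. If $\rho>\rho_q$, we can therefore take $\beta>\max\{1/q,q/3\}$, and the first term of (15) dominates. If $\rho<\rho_q$, substitution in the formula gives $g(\rho)<1/2$. ∎

The two expressions in (1) are equal at $q=\sqrt3$. For smaller $q$, the threshold is set by the need to concentrate energy. For larger $q$, including MSE, it is set by rare large errors on hidden components. The policy must then localize more finely than energy concentration alone would require.

## V. Numerical Illustration

The table evaluates $g(\rho)$ for the two costs simulated in [1]. Its entries are limiting exponents from Corollary 1, not simulation results.

| $\rho$ | 1.2 | 1.5 | 1.7 | 1.8 | 2 or more |
|---|---|---|---|---|---|
| MAE ($q=1$) | 0.056 | 0.167 | 0.269 | 0.333 | 0.5 |
| MSE ($q=2$) | −0.333 | 0 | 0.308 | 0.5 | 0.5 |

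For MSE and $1<\rho\le9/5$, the exponent is $(2\rho-3)/(3-\rho)$. At high SNR, adaptive pooling therefore outperforms uniform observation of all $N$ components when $\rho>3/2$, and falls short of it when $\rho<3/2$. For MAE, every $\rho>1$ gives a positive exponent, but the exponent reaches $1/2$ only at $\rho=2$.

## VI. Conclusion and Future Work

We have determined the high-SNR exponent of the adaptation gain for estimating a very sparse Bernoulli–Gaussian signal on its support, at every measurement ratio except $\rho=1$. The guarantee of Wei and Hero can be improved by at most a constant factor in gain. With linear measurements and more stages, its number of measurements can be reduced from order $N$ to $\rho Np$ for every $\rho>\rho_q$, and for no $\rho<\rho_q$.

The pooling policy establishes the limit but is not a practical design. It uses many stages, decodes by exhaustive search within each group, and needs very large $r$. The exact tradeoff for a prescribed number of stages, in particular two, remains open. So do the behavior at $\rho=1$ and the size of the subpolynomial factors for $1<\rho\le\rho_q$.

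## Appendix A: Proof of Lemma 1

Fix the seed and the observations. The matrix $A$ is then fixed, and the likelihood of $\mathbf x$ is proportional to $\exp(-r\|\mathbf y-A\mathbf x\|^2/2)$, whether or not the policy is adaptive. Given $S$ as well, $\mathbf x_S$ is Gaussian with covariance $(\mathrm{Id}+rA_S^\top A_S)^{-1}$. By Cramer's rule, its diagonal entries are the $v_i$. The mean $q$th-power distance of a Gaussian variable from a constant is smallest when the constant is its mean. This proves the first inequality in (10).

Now condition on the seed and on $S\setminus\{i\}$. Let $f(\mathbf y\mid z)$ be the density of the observations given $x_i=z$, with the other amplitudes integrated out. Under $I_i=0$, the density of $\mathbf y$ is $f(\mathbf y\mid0)$. Under $I_i=1$, the joint density of $(x_i,\mathbf y)$ is, as a function of $z$, a multiple of a Gaussian density with variance $v_i$. Evaluating at $z=0$ shows that it equals
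$$\frac{e^{-s/2}}{\sqrt{2\pi}}\,f(\mathbf y\mid0)\,\exp\Big(\tau_iz-\frac{z^2}{2v_i}\Big)$$
for some $\tau_i$ that does not depend on $z$. This is the Savage–Dickey identity [21]. Hence, for any nonnegative function $F$ of $x_i$, the observations and the conditioning variables,
$$\mathbb E[F(x_i)\mid I_i=1]=\frac{e^{-s/2}}{\sqrt{2\pi}}\,\mathbb E\Big[\int F(z)\,e^{\tau_iz-z^2/(2v_i)}\,dz\ \Big|\ I_i=0\Big].$$

Take $F=v_i^{q/2}$. The integral of the exponential is at least $\sqrt{2\pi v_i}$, which gives the second inequality in (10).

Next take $F(z)=|\hat x_i-z|^q$. Restrict the integral to an interval of length $\eta\sqrt{v_i}/2$ that has an endpoint at $0$ and on which $\tau_iz\ge0$. There the exponential is at least $e^{-1/2}$. If $|\hat x_i|\ge\eta$, then also $F(z)\ge(\eta/2)^q$. Multiplying by $p$ and summing over $i$ gives (11). ∎

## Appendix B: Proof of Proposition 1

We compute the joint entropy of $S$ and $\mathbf y$ in two orders. The difficulty is that a policy may give some components far more energy than $r^\beta$, so that one measurement carries much more than $\frac{1+\beta}2\log r$ nats. We select a subset of the support that accounts for this excess. The excess then appears in both computations and cancels.

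### 1) Thinning

Put $p_0=r^{-b}$. Generate $S$ by first placing each coordinate in a set $\mathcal T$ with probability $p/p_0$, and then placing each member of $\mathcal T$ in $S$ with probability $p_0$. The policy does not see $\mathcal T$. Let $\xi$ denote the pair formed by the seed and $\mathcal T$.

Given the seed, $S$ and $\mathbf y$, a coordinate outside $S$ belongs to $\mathcal T$ with probability $(p/p_0)(1-p_0)/(1-p)\le p/p_0$. Therefore, if $F_i\in[0,1]$ are functions of the seed, $S$ and $\mathbf y$, then
$$\mathbb E\sum_{i\in\mathcal T}F_i\le k+\frac p{p_0}\,\mathbb E\sum_{i\notin S}F_i. \tag{16}$$

Define
$$\mathcal H_t=\Big\{i:\sum_{t'\le t}A_{t'i}^2>r^\beta\Big\},\qquad \mathcal H=\mathcal H_M.$$
The set $\mathcal H_t$ is known before $y_t$ is observed, and $|\mathcal H|\le Nr^{-\beta}$. From (12), (16) and $p_0r^\beta\le1$, we obtain
$$p_0\,\mathbb E|\mathcal T|=k,\qquad p_0r^\beta\,\mathbb E|\mathcal T\cap\mathcal H|\le2k,\qquad \mathbb E\sum_{i\in\mathcal T\cap\mathcal D}\sqrt{v_i}\le2k. \tag{17}$$

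### 2) A subset of maximum volume

Let $\tilde A_{ti}=A_{ti}\mathbf 1\{i\in\mathcal H_t\}$. Its columns satisfy $\|\mathbf a_i-\tilde{\mathbf a}_i\|^2\le r^\beta$. Put $\theta=\log^2r\ge2$. Choose $B\subseteq S$ to maximize
$$\theta^{-|B|}\det\Gamma,\qquad \Gamma=\mathrm{Id}+r^{-\beta}\tilde A_B^\top\tilde A_B,$$
breaking ties by a fixed rule. The set $B$ is a function of $S$, the seed and all the observations. Let
$$K=r^\beta\,\mathrm{Id}+\tilde A_B\tilde A_B^\top.$$

Removing $i\in B$ multiplies the determinant by $(\Gamma^{-1})_{ii}$, so this entry is at most $1/\theta$. Consequently
$$B\subseteq\mathcal H,\qquad \operatorname{tr}\Gamma^{-1}\le|B|/\theta. \tag{18}$$
Adding $i\in S\setminus B$ multiplies the determinant by $1+\tilde{\mathbf a}_i^\top K^{-1}\tilde{\mathbf a}_i$, so this factor is at most $\theta$. For $i\in B$ we have $\tilde{\mathbf a}_i^\top K^{-1}\tilde{\mathbf a}_i\le1$. Since $K\succeq r^\beta\mathrm{Id}$, it follows that
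$$\mathbf a_i^\top K^{-1}\mathbf a_i\le2(\theta-1)+2=2\theta\qquad\text{for all }i\in S. \tag{19}$$

We next show that
$$\log\Psi(B)-\log\det\Gamma\ge|B|\big((1+\beta)\log r-O(1)\big). \tag{20}$$
Let $W=r^{-\beta/2}A_B$ and $D=r^{-\beta/2}(A_B-\tilde A_B)$. Then $\|D\|_F^2\le|B|$ and
$$\Gamma\preceq\mathrm{Id}+2W^\top W+2D^\top D. \tag{21}$$
For positive semidefinite $P$ and $P'$, we have $\log\det(\mathrm{Id}+P+P')\le\log\det(\mathrm{Id}+P)+\operatorname{tr}P'$. Therefore
$$\log\det\Gamma\le\log\det(\mathrm{Id}+W^\top W)+3|B|.$$

Suppose that $W^\top W$ has $d$ eigenvalues below $1$, with orthonormal eigenvectors $\mathbf z_1,\dots,\mathbf z_d$. By (21), $\sum_l\mathbf z_l^\top\Gamma\mathbf z_l\le5|B|$. By (18), $\sum_l\mathbf z_l^\top\Gamma^{-1}\mathbf z_l\le|B|/\theta$. Each product $(\mathbf z_l^\top\Gamma\mathbf z_l)(\mathbf z_l^\top\Gamma^{-1}\mathbf z_l)$ is at least $1$. The Cauchy–Schwarz inequality thus gives $d\le\sqrt5\,|B|/\log r$.

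Finally, $\Psi(B)=\det(\mathrm{Id}+r^{1+\beta}W^\top W)$. The ratio $(1+r^{1+\beta}\lambda)/(1+\lambda)$ is at least $1$ for all $\lambda\ge0$, and at least $r^{1+\beta}/2$ for $\lambda\ge1$. The left side of (20) is therefore at least $(|B|-d)\log(r^{1+\beta}/2)-3|B|$, which proves (20).

### 3) Two orders for the joint entropy

We write $H$ for discrete entropy and $h$ for differential entropy. All entropies below are finite, because $N$ is finite, $A$ is bounded and the noise is nondegenerate.

Given $\xi$, $S$ and the earlier observations, $y_t$ is Gaussian. The product of these conditional variances is $r^{-M}\Psi(S)$. Also $H(S\mid\xi)\ge k\log(1/p_0)$. Hence the joint entropy $\mathcal E=H(S\mid\xi)+h(\mathbf y\mid S,\xi)$ satisfies
$$\mathcal E\ge k\log\frac1{p_0}-\frac M2\log r+\frac12\,\mathbb E\log\Psi(S). \tag{22}$$

For the second order, reveal whether a coordinate belongs to $B$ when it enters $\mathcal H_t$, and reveal the rest of $S$ at the end. The σ-fields
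$$\mathcal G_t=\sigma(\xi,\ y_1,\dots,y_{t-1},\ B\cap\mathcal H_t)$$
increase with $t$. Since $B$ is a function of $(\xi,S,\mathbf y)$ and $B\subseteq\mathcal H$, the chain rule gives
$$\mathcal E=H_1+\sum_{t=1}^Mh(y_t\mid\mathcal G_t)+H_2, \tag{23}$$
where
$$H_1=\sum_{t=1}^MH(B\cap\mathcal H_t\mid\xi,\ y_1,\dots,y_{t-1},\ B\cap\mathcal H_{t-1}),\qquad H_2=H(S\mid\xi,\mathbf y,B).$$
This identity does not require $B$ to be chosen causally.

### 4) The discrete terms

Let $Z$ be a bit and let $w>0$ be measurable with respect to a σ-field $\mathcal G$. Comparison with the Bernoulli law of mean $w/(1+w)$ gives
$$H(Z\mid\mathcal G)\le\mathbb E\big[Z\log(1/w)+w\big]. \tag{24}$$
Apply this with $w=p_0r^\beta$ to the bit $\mathbf 1\{i\in B\}$ of each coordinate of $\mathcal T$ as it enters $\mathcal H_t$. By (17),
$$H_1\le\mathbb E|B|\Big(\log\frac1{p_0}-\beta\log r\Big)+2k. \tag{25}$$

For $H_2$, reveal the bits $I_i$, $i\in\mathcal T\setminus B$, in increasing order of $i$. When $i$ is reached, the quantities
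$$v_i'=v_i\big(B\cup(S\cap\{1,\dots,i-1\})\big),\qquad w_i=p_0+p_0r^\beta\,\mathbf 1\{i\in\mathcal H\}+\sqrt{v_i'}\,\mathbf 1\{i\in\mathcal D\}$$
are known. Monotonicity gives $v_i'\le v_i$. Hence (17) and (24) yield
$$H_2\le\mathbb E\sum_{i\in S\setminus B}\log\frac1{w_i}+5k. \tag{26}$$
The same variances telescope:
$$\log\Psi(S)=\log\Psi(B)-\sum_{i\in S\setminus B}\log v_i'. \tag{27}$$

### 5) The entropy of the observations

Let $K=\Lambda\Lambda^\top$ be the Cholesky factorization, with $\Lambda$ lower triangular. The leading $t\times t$ block of $K$ involves only columns in $B\cap\mathcal H_t$, so it is $\mathcal G_t$-measurable. So are the first $t$ rows of $\Lambda$ and of $\Lambda^{-1}$. With $\tilde{\mathbf y}=\Lambda^{-1}\mathbf y$, we obtain
$$\sum_th(y_t\mid\mathcal G_t)=\frac12\,\mathbb E\log\det K+\sum_th(\tilde y_t\mid\mathcal G_t). \tag{28}$$

Let $c_t$ be a median of $\tilde y_t$ given $\mathcal G_t$, and let $\varepsilon_t$ be the sign of $\tilde y_t-c_t$. The conditional law of $\tilde y_t$ has a density. Thus $\varepsilon_t$ is a fair sign given $\mathcal G_t$, and it is determined by $\mathcal G_t$ and $y_t$. It follows that
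$$\sum_t\mathbb E|\tilde y_t-c_t|=\mathbb E\sum_t\varepsilon_t\tilde y_t\le\mathbb E\sum_{i\in S}x_iZ_i+M,\qquad Z_i=\sum_t\varepsilon_t(\Lambda^{-1}\mathbf a_i)_t. \tag{29}$$
Here the noise term has been bounded using $\|\Lambda^{-1}\|\le1$.

The coefficient of $\varepsilon_t$ in $Z_i$ is $\mathcal G_t$-measurable. The squares of these coefficients sum to $\mathbf a_i^\top K^{-1}\mathbf a_i$. Since $\cosh z\le e^{z^2/2}$, for every real $\lambda$,
$$\mathbb E\Big[\exp\Big(\lambda Z_i-\frac{\lambda^2}2\mathbf a_i^\top K^{-1}\mathbf a_i\Big)\ \Big|\ \xi\Big]\le1.$$
Together with (19), this gives, for $i\in\mathcal T$,
$$\mathbb P(i\in S,\ Z_i^2>z\mid\xi)\le\min\{p_0,\ 2e^{-z/(4\theta)}\}.$$
Integrating over $z$ and summing over $i$, we find
$$\mathbb E\sum_{i\in S}Z_i^2\le4\theta k\log(2e/p_0)=O(k\log^3r).$$
This is where thinning is needed: the bound contains $\log(1/p_0)$ in place of $\log(1/p)$.

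As $\mathbb E\|\mathbf x\|^2=(1+s)k$, the Cauchy–Schwarz inequality shows that (29) is $O(k\log^{3/2}r)$. The Laplace law maximizes entropy for a given mean absolute value, so
$$h(\tilde y_t\mid\mathcal G_t)\le\log\big(2e\,\mathbb E|\tilde y_t-c_t|\big).$$
By concavity of the logarithm and $M\le3k$, the last sum in (28) is at most $O(k\log\log r)$. Since $\det K=r^{\beta M}\det\Gamma$, we conclude that
$$\sum_th(y_t\mid\mathcal G_t)\le\frac{\beta M}2\log r+\frac12\,\mathbb E\log\det\Gamma+O(k\log\log r). \tag{30}$$

### 6) Conclusion

Combine (22), (23), (25)–(27) and (30), using $k=\mathbb E|B|+\mathbb E|S\setminus B|$. The result is
$$\mathbb E\Big[\beta|B|\log r+\frac12\log\frac{\Psi(B)}{\det\Gamma}+\sum_{i\in S\setminus B}\log\frac{w_i}{p_0\sqrt{v_i'}}\Big]\le\frac{1+\beta}2M\log r+O(k\log\log r).$$
By (20), the first two terms in the bracket total at least $|B|(b\log r-O(1))$.

Every term of the last sum is nonnegative. If $i\in\mathcal D$, its term is at least $\log(1/p_0)=b\log r$. If $v_i<1/(1+r^{1+\beta})$, then $i\in\mathcal H$ by (9), and $v_i'\le r^{-(1+\beta)}$. Its term is then at least $\big(\beta+\frac{1+\beta}2\big)\log r=b\log r$.

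The left side is therefore at least $b\,\mathbb E|S^+|\log r-O(k)$. Dividing by $\frac12\log r$ proves the proposition. ∎

## Appendix C: Proof of Theorem 2

We first analyze one block, ignoring the rule that stops the policy when (3) would be violated. A quantity is *negligible* if it is $O(r^{-c})$ for every $c>0$, uniformly in $p$. The notation $\tilde O$ hides powers of $\log r$.

Call the block *regular* if each group has at most $\kappa'$ nonzero components, and all amplitudes, noise variables $n_t$ and entries of the probe matrices have magnitude at most $\kappa$. Binomial and Gaussian tail bounds show that irregularity has negligible probability.

Because estimates are clipped, the error of a block is at most $\sum_{i\in S}(|x_i|+\kappa)^q$, summed over the block. This has second moment $\tilde O(1)$. By the Cauchy–Schwarz inequality, events of negligible probability contribute negligible error.

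### 1) Localization

Call a cell *occupied* if it meets $S$. Call the block *generic* if no leaf contains two nonzero components and every occupied cell has $|X_c|\ge\kappa^{-3}$. Given $S$, the sum over an occupied cell is Gaussian with variance at least $1$. The expected number of occupied cells is $O(\kappa)$. The block therefore fails to be generic with probability
$$O(\kappa r^{-\beta}+\kappa^{-2})=O(\kappa^{-2}).$$

**Lemma 2.** *Outside an event of negligible probability, if the block is generic, then every list contains all occupied cells of its group at the corresponding depth.*

*Proof.* The coefficients satisfy
$$\alpha_{j,h}^2\le r^{-1+j(1+\beta)(L-1)/L^2}\le r^{(j-1)\beta/L-1/L}. \tag{31}$$
Indeed, both exponents are affine in $j$. They are equal at $j=L$, and the inequality holds at $j=0$ because $L\ge1+\beta$.

Suppose that the block is regular and that all lists formed so far are correct. Consider the next probe $\Phi\mathbf X$ to be decoded. In a finished group, at most $\kappa'$ leaf estimates are in error, each by at most $\kappa^2\zeta$. All coefficients are at most $r^{\beta/2}$ by (31). Subtracting the larger terms from a batch therefore leaves an error of $\tilde O(r^{-1/2})$, which is also the order of the noise.

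The coefficient of the part being read is at least $\Delta r^{-1/2}$, and at least $\Delta$ times every smaller coefficient. Hence the stacked vector equals $\Phi\mathbf X+\mathbf e$, where $\|\mathbf e\|\le\kappa^{C_0}/\Delta$ for a constant $C_0$.

The vector $\mathbf X$ has at most $\kappa'$ nonzero entries. The span chosen by the decoder is therefore within $2\kappa^{C_0}/\Delta$ of $\Phi\mathbf X$. Call $\Phi$ *bad* if some set of $\kappa'$ children has a span this close to $\Phi\mathbf X$ and omits a child with $|X_c|\ge\kappa^{-3}$. If the block is generic and $\Phi$ is not bad, the new list is correct.

When $\Phi$ is drawn, it is independent of $\mathbf X$. For a fixed set of $\kappa'$ children, the distance from $\Phi\mathbf X$ to their span is the norm of the omitted part of $\mathbf X$, multiplied by the norm of a standard Gaussian vector of dimension $L\ell-\kappa'$. In dimension $d$, the latter norm is at most $z$ with probability at most $z^d$. A union bound gives
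$$\mathbb P(\Phi\text{ is bad})\le(\kappa'Q)^{\kappa'}\Big(\frac{2\kappa^{C_0+3}}{\Delta}\Big)^{L\ell-\kappa'}.$$
The logarithm of the right side is at most
$$\frac{1+\beta}{2L}\Big[\Big(1+\frac1L\Big)\frac{2\beta}{1+\beta}-\Big(1-\frac1L\Big)\Big(u-\frac2L\Big)+o(1)\Big]\kappa\log r.$$
By (6), this probability is negligible. The number of probes in a block is a constant, so induction over the order of decoding completes the proof. ∎

### 2) Verification and fallback

Suppose that the block is regular and generic and that its lists are correct. The declared leaves are then exactly the occupied ones. The first sum in (7) is zero, and its readings have magnitude at most $\delta$. Each nonzero $x_i$ satisfies $|x_i/\hat X_c-1|\le2\kappa^5\zeta$. Each reading of the second sum is thus within $O(\kappa^6\zeta)$ of an integer, and the block is accepted for large $r$. Consequently
$$\mathbb P(\text{the block is rejected})=O(\kappa^{-2}). \tag{32}$$

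Now consider any outcome of Phase 1. Suppose that some $i\in U$ has $|x_i|>2\delta$, or that some $i$ in a declared leaf $c$ has $\operatorname{dist}(x_i/\hat X_c,\mathbb Z)>2\kappa^7\zeta$. In each repetition, condition on the noise and on all bits except $\omega_i$. At most one value of $\omega_i$ passes the relevant test. The probability of acceptance is therefore at most $2^{-R}$, which is negligible.

In a sketch of a block with $O(\kappa)$ nonzero components, a fixed coordinate shares its bin with another nonzero component with probability $O(1/\kappa)$. The probability that this happens in at least half of the $R$ repetitions is negligible. Apart from negligible probability, the first sketch thus estimates a fixed coordinate to within $\delta$, and the second to within $\kappa^2\zeta$. We may take a union bound over the nonzero components.

Outside an event of negligible probability, the block is therefore regular and each of its nonzero components $i$ falls under one of three cases.

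- **Case A.** $|\hat x_i-x_i|\le\kappa^2\zeta$. This covers components alone in a declared leaf of an accepted block, and components estimated by the second sketch.
- **Case B.** The component shares a declared leaf $c$ with another nonzero component, and $\operatorname{dist}(x_i/\hat X_c,\mathbb Z)\le2\kappa^7\zeta$.
- **Case C.** The component belongs to the final set $U$, and all components of $U$ have magnitude at most $2\delta$.

### 3) Estimation error

We bound the contribution of each case to $\mathbb E[|\hat x_i-x_i|^q\mid I_i=1]$. In a regular block, clipping cannot increase any error.

Case A contributes $\tilde O(\zeta^q)=\tilde O(r^{-q(1+\beta)/2})$.

In Case B, regularity and $|\hat X_c|\ge\kappa^{-3}/2$ imply that $|x_i-zX_c|=\tilde O(\zeta)$ for some integer $z$ with $|z|=\tilde O(1)$. The leaf of $i$ contains another nonzero component with probability at most $Q^{-L}\le r^{-\beta}$. Given any such support, the variable
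$$x_i-zX_c=(1-z)x_i-z\sum_{j\in c\setminus\{i\}}x_j$$
is Gaussian with variance at least $(1-z)^2+z^2\ge1$. A union bound over $z$ shows that Case B has probability $\tilde O(r^{-\beta}\zeta)$. Its error is $\tilde O(1)$, so it contributes $\tilde O(r^{-(1+3\beta)/2})$.

In Case C, suppose first that $U$ contains another nonzero component. This has probability $O(\kappa\delta^2)$, and then $|\hat x_i-x_i|=\tilde O(r^{-1/2})$. The contribution is $\tilde O(r^{-1-q/2})$.

Otherwise the sum measured in Phase 4 equals $x_i$, and the noise in that phase is fresh. The prior density on $[-2\delta,2\delta]$ is $(1+o(1))e^{-s/2}/\sqrt{2\pi}$. The contribution is therefore at most
$$(1+o(1))\,\frac{m_qe^{-s/2}}{\sqrt{2\pi}}\int_{-2\delta}^{2\delta}\mathbb E\big[(r\lambda_2)^{-q/2}\big]\,dz,\qquad Y\sim\mathcal N\big(z\sqrt{r\lambda_1},\,1\big). \tag{33}$$
Since $q\gamma/2=1-\gamma$, (8) gives
$$\lambda_2^{-q/2}\le(q\lambda_1)^{-q/2}(1-\gamma)^{-q/4}\Big(e^{-(1-\gamma)Y^2/2}+r^{-q/8}\Big).$$
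The integral of $r^{-q/8}$ over $[-2\delta,2\delta]$ is $o(r^{-1/2})$. For the other term, Fubini's theorem gives
$$\int_{-\infty}^\infty\mathbb E\,e^{-(1-\gamma)Y^2/2}\,dz=\sqrt{\frac{2\pi}{(1-\gamma)r\lambda_1}}.$$
As $\lambda_1\to1/(q+1)$, expression (33) is at most
$$(1+o(1))\,\frac{m_qe^{-s/2}}{C_3(q)}\,r^{-(q+1)/2}.$$
The three cases together give (15) for the policy without its stopping rule.

### 4) The budgets

Phase 1 takes $(L^3+L)^L\ell+L^{3L}\kappa'$ measurements per block. Phases 2 and 4 take $2R+2$. By (32), Phase 3 takes $O(R)$ in expectation. The expected number of nonzero components in a block tends to $L^{3L}\kappa$ as $p\to0$, and $R=o(\kappa)$. By (6), for large $r$ the expected number of measurements per nonzero component is below $\rho$ by a positive margin in the sparse limit.

Next consider the expected energy per coordinate. The $j$th probe involves at most a fraction $2Q^{-(j-1)}$ of its group, so by (31) the probes use $\tilde O(r^{-1/L})$. The listed leaves occupy at most a fraction $2r^{-\beta}$ of the block. The leaf measurements and Phase 2 therefore use $O(R/\kappa^2)$, and so does the first sketch.

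A zero component enters the second sketch with negligible probability. That sketch therefore uses at most $R\kappa^{-2}r^\beta p$ plus a negligible amount. In the sparse limit, Phases 1–3 together use $O(1/\kappa)$.

In Phase 4, if $U\cap S=\emptyset$, then $Y$ is standard Gaussian and the conditional mean of $\lambda_2$ is at most $q\lambda_1$. The probability that $U\cap S\ne\emptyset$ is $\tilde O(r^{-1/2})$, and $\lambda_2\le r^{1/4}$ always. The total expected energy per coordinate is thus at most
$$(q+1)\lambda_1+O(1/\kappa)=1-\frac1{\log r}+O(1/\kappa)<1$$
for large $r$.

Fix such an $r$. The blocks are independent, and their number tends to infinity in the sparse limit. The measurement count of a block and its energy per coordinate have second moments that are bounded uniformly in $p$. By Chebyshev's inequality, the probability that the stopping rule is invoked tends to zero.

On that event the error is $\sum_{i\in S}|x_i|^q$, whose second moment is $O(k^2)$. The event therefore contributes $o(k)$ to $J$. The leftover coordinates contribute $O(\kappa)=o(k)$. This proves (15). ∎
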